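\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}

\title{Curvature and Blind Directions:\\ Sharp Limits of Pooled-Score CUSUM Tests\\ for Toroidal and Spherical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the mean direction of angular data can be sought by reducing each observation to a score and applying a CUSUM test. Biswas, Banerjee and Laha do this with one score learned from the pooled sample, and state that the type II error decays exponentially. We determine what this approach can achieve. We consider independent observations of unknown shape on the $d$-dimensional torus or sphere, $d\ge2$, and all CUSUM tests with a Brownian bridge null limit whose $m$ scores are learned from the unordered sample, possibly with randomization. Suppose that the size of the change, the resultant length and the segment proportions are bounded below by a small constant. Then the minimax type II error has exact order $n^{-m/2}$ for $m\le d$ and is exponentially small for $m=d+1$. For one score we also find the local minimax error near any smooth positive density that has a mean direction. For shifts of Fisher length $\rho\to0$, with $\sqrt n\rho\to\infty$, at a fraction $u$ of the sample, it is
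\[
\min\Big\{(1+o(1))\frac{C_*}{\sqrt n\rho},\ \exp\Big[-(1+o(1))\tfrac12u(1-u)(u-\tfrac12)^2\kappa^2n\rho^4\Big]\Big\}.
\]
Here $C_*$ is explicit and $\kappa$ is a curvature of the shift family. A random direction attains the first term, and a new curvature score attains the second. Scores that stabilize at the root-$n$ rate have local detection boundary $n^{-1/4}$ when $u\ne1/2$, and trivial worst-case local power when $u=1/2$.
\end{abstract}

\section{Introduction}

Paired wind and wave directions are points on a torus, and the positions of a storm are points on a sphere. The usual measure of location for such data is the mean direction \citep{MJ}. When the data are ordered in time, a basic question is whether the mean direction changes at an unknown instant.

On the circle, this problem has been treated by ranks \citep{Lom}, by likelihood \citep{GJV} and by permutation tests \citep{LAL}. \citet{BBL} consider the two-dimensional torus and sphere. They estimate a ``curved dispersion matrix'' from the whole sample, use it to reduce each observation to a Mahalanobis-type score, and apply the univariate CUSUM test. They obtain the Kolmogorov null limit, and their Corollary~2 states that the type II error tends to zero exponentially under a change in mean direction.

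The way their score is learned makes no use of the time order. We call such a score a \emph{pooled score}. Pooled scores are attractive because they remain exchangeable under the null hypothesis, however elaborate the learning step is. This raises the question of how much could be gained from a better dispersion matrix, a better geometry, or an arbitrary learning algorithm.

\medskip
\textbf{Our contribution:}
We answer this question on the torus and sphere of any dimension $d\ge2$, for independent observations of unknown shape. The lower bounds cover every \emph{regular} pooled-score CUSUM test. This class includes every such test whose CUSUM process has the Brownian bridge null limit.
\begin{enumerate}
\item Against changes of fixed size, with resultant length and segment proportions bounded below by a small constant, the minimax type II error with $m\le d$ scores has exact order $n^{-m/2}$. With $d+1$ scores it is exponentially small (Theorem~\ref{thm:fixed}). With $m\le d$, exponential decay fails even at some single fixed alternative (Corollary~\ref{cor:point}). For bivariate angular data, three pooled scores are therefore necessary and sufficient for exponential consistency.

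\item For one score and shifts of length $n^{-1/2}\ll\rho\ll1$, we find the local minimax error near every smooth positive density with a mean direction (Theorem~\ref{thm:local}). In a polynomial regime, no learned score beats a random direction, even in the leading constant. In an exponential regime, the exact exponent is given by a curvature of the shift family.

\item In the same local setting, we find the exact power envelope of scores that stabilize at the root-$n$ rate, as the toroidal score of \citet{BBL} does (Theorem~\ref{thm:stable}). Their detection boundary is $n^{-1/4}$ for an off-centre change. For a central change, their worst-case limiting power does not exceed the level.

\item The toroidal test of \citet{BBL} has limiting power equal to its level against explicit fixed changes in mean direction (Proposition~\ref{prop:blind}). Its consistency statement thus needs an additional assumption.
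\end{enumerate}

\textbf{Relation to earlier work:}
Particular pooled scores are known to have blind spots. Principal component tests \citep{BGHK} miss changes orthogonal to the retained components \citep{ARS}. Depth ranks in the pooled sample, used for changepoints by \citet{CMR}, can have little power against location shifts \citep{LS,GKN}. \citet{Bha} computes Pitman efficiencies of graph-based and depth-based two-sample tests.

The closest work is that of \citet{AK}. They express the efficiency of a linear projection, chosen independently of the noise, through its angle with the change, and they use a random projection as a lower benchmark. Random projections are also used by \citet{LJW} and \citet{XR}. These results concern specified families of scores. We know of no earlier minimax bound over all nonlinear scores learned from the pooled sample. In the polynomial regime, our bound shows that a random projection is in fact optimal.

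\medskip
\textbf{Scope:}
The lower bounds use the fact that the shape is unknown, and need not hold within a known parametric family. They do not cover projections learned from the time order, such as that of \citet{WS}. As is usual in local minimax theory, the tests attaining the local bounds use the density at the centre of the neighbourhood. The tests for fixed changes use no such knowledge.

Section~\ref{sec:geo} introduces the geometry and the curvature score. Section~\ref{sec:tests} defines the tests. Section~\ref{sec:theory} proves the lower and upper bounds. Section~\ref{sec:ex} evaluates the curvature for standard distributions, and Section~\ref{sec:con} concludes.

\section{Intrinsic geometry of a shift family}\label{sec:geo}

\subsection{Shifts of the torus and sphere}

Let $\mathcal X$ be the torus $\mathbb T^d$ or the sphere $\mathbb S^d$, with $d\ge2$. Densities are taken with respect to the uniform probability measure and are identified with their laws. We write $Ph=\int h\,dP$. A \emph{shift} is a translation of the torus or a rotation of the sphere. Put
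\[
e(\theta)=(e^{i\theta_1},\dots,e^{i\theta_d})\in\mathbb C^d=\R^{2d}\ \text{ on }\mathbb T^d,\qquad e(x)=x\in\R^{d+1}\ \text{ on }\mathbb S^d,
\]
and $\mu(P)=Pe$. A dot denotes the real inner product. The \emph{resultant length} $R(P)$ is $\min_j|\mu_j(P)|$ on the torus and $|\mu(P)|$ on the sphere. The mean direction exists exactly when $R(P)>0$.

Fix a smooth positive density $f$ with $R(f)>0$, and write $\mu=\mu(f)$. For $v\in\R^d$ define the shift $g_v$ by $e(g_vx)=\exp(A_v)e(x)$. On the torus, $A_v=\operatorname{diag}(iv_1,\dots,iv_d)$. On the sphere, $A_v=v\xi^T-\xi v^T$, where $\xi=\mu/|\mu|$ and $\R^d$ is identified with $\xi^\perp$. In both cases $A_v$ is skew-symmetric and linear in $v$, and $A_v\mu\ne0$ for $v\ne0$.

Let $D_vh(x)=\frac{d}{dt}h(g_{tv}x)|_{t=0}$. Shifts preserve the uniform measure, so $\int h_1D_vh_2=-\int h_2D_vh_1$.

\subsection{The curvature score}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$, and put
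\[
s_v=D_vf/f,\qquad q_v=D_v^2f/f .
\]
Both functions have mean zero under $f$. Since $\int e\,s_vf=-A_v\mu$, we have $s_v\ne0$ for $v\neq0$. We make a linear change of the parameter $v$ so that $\|s_v\|=|v|$. Then $|v|$ is the \emph{Fisher length} of the shift, and $s_v=v\cdot s$ for an orthonormal system $s=(s_1,\dots,s_d)$. Let $\Pi$ be the projection onto the orthogonal complement of this system.

\begin{definition}
Let $y^*$ be the point of least norm in the compact convex set $\mathcal C=\operatorname{conv}\{\Pi q_w:|w|=1\}$. The \emph{curvature} of the shift family at $f$ is $\kappa=\|y^*\|$, and the \emph{curvature score} is $h^*=y^*/\kappa$.
\end{definition}

The map $w\mapsto\Pi q_w$ is the second fundamental form of the family in the mixture geometry of \citet{Ama}, a counterpart of the statistical curvature of \citet{Efr}. Thus $\kappa$ measures the bending that is common to all directions of shift.

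\begin{lemma}\label{lem:geo}
We have $\kappa>0$. The function $h^*$ is smooth, with mean zero and variance one under $f$. For every unit vector $w$,
\[
\E_fD_wh^*=0,\qquad \E_fD_w^2h^*\ge\kappa,\qquad \E_fD_ws=-w .
\]
\end{lemma}

\begin{proof}
Let $t(x)=\mu\cdot e(x)$. Integration by parts gives $\langle t,s_v\rangle=-\mu\cdot A_v\mu=0$. Hence
\[
\langle t,\Pi q_w\rangle=\langle t,q_w\rangle=\mu\cdot A_w^2\mu=-|A_w\mu|^2<0,
\]
so $0\notin\mathcal C$. The function $h^*$ is a unit-norm linear combination of smooth centred functions. It is orthogonal to $s$, and the minimality of $y^*$ gives $\langle h^*,q_w\rangle\ge\kappa$. The three relations follow by integration by parts.
\end{proof}

\section{Change in mean direction: pooled-score tests}\label{sec:tests}

\subsection{The testing problem}

For independent observations $X_1,\dots,X_n$ in $\mathcal X$, we test
\begin{align*}
H_0&:\ X_1,\dots,X_n\text{ are identically distributed},\\
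H_1&:\ X_i\sim P_1\text{ for }i\le k,\qquad X_i\sim P_2=gP_1\text{ for }i>k,
\end{align*}
where $P_1$, $k$ and the shift $g$ are unknown and the two mean directions differ. Let $\widehat P_n$ be the empirical measure of the whole sample, and let $W$ be an independent source of randomness. Let $B$ be a standard $m$-dimensional Brownian bridge, and let $c_\alpha$ be the upper $\alpha$ point of $\sup_t|B(t)|$, where $0<\alpha<1$.

\begin{definition}
An \emph{$m$-score test} is given by arbitrary measurable functions $h_n$ with values in $\R^m$. It computes
\[
Q_i=h_n(X_i;\widehat P_n,W),\quad \widehat S=\frac1n\sum_{i=1}^n(Q_i-\bar Q)(Q_i-\bar Q)^T,\quad a_i=(n\widehat S)^{-1/2}(Q_i-\bar Q),
\]
using the Moore--Penrose inverse if necessary. It rejects $H_0$ when
\[
\mathcal M_n=\max_{j\le n}\Big|\sum_{i\le j}a_i\Big|>c_\alpha .
\]
Its probability of acceptance, including the randomness of $W$, is denoted by $\beta_n(P_1,P_2,k)$.
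\end{definition}

All proofs below remain valid for deterministic thresholds tending to $c_\alpha$. In particular, $\widehat S$ may have divisor $n-1$.

\begin{definition}
A test is \emph{regular} if, under i.i.d.\ sampling from each smooth positive density, $\widehat S$ is nonsingular with probability tending to one and $\max_i|a_i|\to0$ in probability.

A one-score test is \emph{stable at $f$} if, for each smooth positive density $p$ in some uniform neighbourhood of $f$, there is a nonrandom function $h_p$ with $\E_ph_p^2=1$ such that
\[
\sum_{i=1}^n\{\sqrt n\,a_i-h_p(X_i)\}^2=O_P(1)
\]
under i.i.d.\ sampling from $p$.
\end{definition}

If the CUSUM process converges to $B$ under these null laws, the test is regular, because the paths of $B$ are continuous and lie in no hyperplane. Conversely, Lemmas~\ref{lem:accept} and~\ref{lem:hide} below, with $\ell=0$, show that a regular test has asymptotic level $\alpha$.

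\begin{rmk}\label{rmk:reg}
Suppose that $Q_i=L\zeta(X_i)$. Here $\zeta$ is a fixed bounded vector function whose covariance is nonsingular under positive densities, and the learned matrix $L$ has rank $m$ with probability tending to one. Then $n|a_i|^2$ is at most the squared sample Mahalanobis distance of $\zeta(X_i)$ from its sample mean, so the test is regular. If $m=1$ and $L$ converges at rate $n^{-1/2}$ to a nonzero nonrandom limit under each $p$ near $f$, the test is also stable at $f$.
\end{rmk}

\subsection{Two one-score tests}

The \emph{random-direction test} uses the score $W\cdot s$, with $W$ uniform on $\mathbb S^{d-1}$.

The \emph{curvature test} uses the score $h^*+\nu(\widehat P_n)\cdot s$, where $\nu(P)\in\R^d$ solves the linear system
\begin{equation}\label{eq:nu}
P\{D_v(h^*+\nu\cdot s)\}=0\qquad\text{for all }v\in\R^d .
\end{equation}
We set $\nu(P)=0$ if the system is singular. By Lemma~\ref{lem:geo}, at $P=f$ the matrix of the system is $-I_d$ and the solution is zero. Near $f$, therefore, $\nu(P)$ is a smooth function of the $P$-means of finitely many smooth functions. By Remark~\ref{rmk:reg}, both tests are regular and the curvature test is stable at $f$.

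\subsection{The curved Mahalanobis test}

Both tests of \citet{BBL} are one-score tests. We describe the toroidal one. For $\theta\in(-\pi,\pi)$, their square of an angle equals
\[
A(\theta)=\theta(\theta+\varrho\sin\theta)/(4\pi^2),
\]
where $\varrho\in(0,1]$ is the ratio of the radii of the torus. Let $V_j(\theta)=\operatorname{sgn}(\theta_j)\sqrt{A(\theta_j)}$ for $j=1,2$, and let $\widehat\xi$ be the pooled mean direction. Their score is
\[
Q_i=V(X_i)^T\widehat\Sigma^{-1}V(X_i),\qquad \widehat\Sigma=\frac1n\sum_{i=1}^n(VV^T)(X_i-\widehat\xi).
\]
It is a linear combination of the entries of $\zeta=(V_1^2,V_2^2,V_1V_2)$.

Each $V_j$ is a function of bounded variation of one angle, so the translates of the entries of $VV^T$ form a Donsker class. For smooth positive $p$, the matrix $\E_p(VV^T)(X-\xi)$ is positive definite and smooth in $\xi$. Also, $\widehat\xi$ is root-$n$ consistent when $R(p)>0$. By Remark~\ref{rmk:reg}, the test is regular and stable at $f$.

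\begin{proposition}\label{prop:blind}
Let $f$ be a smooth positive even density on $\mathbb T^2$ with mean direction $(0,0)$, and let $0\ne\xi\in(-\pi/2,\pi/2)^2$. Suppose that $P_1=f(\cdot-\xi)$, $P_2=f(\cdot+\xi)$ and $k/n\to u\in(0,1)$. Then the curved Mahalanobis statistic converges to the Kolmogorov distribution, so its power tends to $\alpha$.
\end{proposition}

\begin{proof}
If $X\sim P_1$, then $-X\sim P_2$. Since $V$ is odd almost everywhere, the vectors $\zeta(X_1),\dots,\zeta(X_n)$ are i.i.d. Each coordinate of $\mu(uP_1+(1-u)P_2)$ has positive real part, so $\widehat\xi$ converges in probability. By the uniform law of large numbers in each segment, $\widehat\Sigma$ converges to a positive definite matrix. Donsker's theorem for $\zeta(X_i)$ and Slutsky's theorem give the result.
\end{proof}

For example, the test misses a change from $(\pi/6,\pi/6)$ to $(-\pi/6,-\pi/6)$ in a pair of independent von Mises angles. The consistency argument of \citet{BBL} requires the mean of the score to change, and this does not follow from a change in mean direction.

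\section{Theoretical guarantees}\label{sec:theory}

The lower bounds use families of alternatives that share one pooled distribution. The scores then carry no information about which alternative holds.

\subsection{Conditioning on the pooled sample}

For $0<u<1$ and $y\in\R^m$, put
\[
\chi_u(t)=\min(t,u)-tu,\qquad b_u(y)=\PP\Big(\sup_t|B(t)+y\chi_u(t)|\le c_\alpha\Big).
\]
This probability depends only on $|y|$, and we also write it as $b_u(|y|)$. By the Cameron--Martin theorem, the laws of $B+y\chi_u$ and $B$ are equivalent. Hence $b_u(y)>0$, the supremum has no atom at $c_\alpha$, and $b_u(y)$ is continuous in $(u,y)$. It is nonincreasing in $|y|$ by the inequality of \citet{And}. Finally, $b_u(0)=1-\alpha$, and evaluating the process at $t=u$ shows that $b_u$ has Gaussian tails.

Let $a_1,\dots,a_n\in\R^m$ satisfy $\sum a_i=0$ and $\sum a_ia_i^T=I_m$, and let $l\in[-\frac12,\frac12]^n$. Take independent $T_i\in[0,1]$ with distribution functions $t+l_i\chi_u(t)$, and define
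\[
\A_u(a,l)=\PP\Big(\sup_t\Big|\sum_ia_i1\{T_i\le t\}\Big|\le c_\alpha\Big).
\]
We call $\sum_il_ia_i$ the \emph{drift}.

\begin{lemma}\label{lem:accept}
(i) For every $\eta>0$ and compact $J\subset(0,1)$, there is $\delta>0$ such that
\[
\Big|\A_u(a,l)-b_u\Big(\sum_il_ia_i\Big)\Big|\le\eta
\]
whenever $u\in J$ and all $|a_i|,|l_i|\le\delta$.

(ii) Suppose that all $|l_i|,|l_i'|\le\delta\le\frac12$, that $\sum_i(l_i-l_i')^2\le\Lambda^2$, and that $\A_u(a,l')\ge b>0$. Then, with $C$ depending only on $u$,
\[
\A_u(a,l)\ge\frac b2\exp\Big\{-\tfrac12u(1-u)(1+C\delta)\Lambda^2-C\Lambda/\sqrt b\Big\}.
\]
\end{lemma}

\begin{proof}
(i) This is the standard argument for weighted empirical processes \citep[Section 3.3]{SW}. It suffices to consider sequences along which $\delta\to0$, $u$ converges, and the drift either converges or tends to infinity in norm. The process is the sum of its mean $\chi_u(t)\sum l_ia_i$ and a centred process. By Lindeberg's theorem, the finite-dimensional laws of the centred process converge to those of $B$.

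Let $\iota_i,\iota_i'$ be the centred indicators that $T_i$ falls in disjoint intervals $I,I'$, which have probabilities $p_i,p_i'$. Then
\[
\E\iota_i^2\le p_i,\qquad \E\iota_i'^2\le p_i',\qquad \E\iota_i\iota_i'=-p_ip_i',\qquad \E\iota_i^2\iota_i'^2\le3p_ip_i' .
\]
The increments of the $j$th coordinate $U$ of the centred process therefore satisfy
\[
\E\,U(I)^2U(I')^2\le3\Big(\sum_ia_{ij}^2p_i\Big)\Big(\sum_ia_{ij}^2p_i'\Big)\le7|I||I'| .
\]
By the moment criterion of \citet[Theorem 13.5]{Bil}, the centred process converges weakly to $B$. The claim follows from the stated properties of $b_u$.

(ii) The log-likelihood ratio of the law of $(T_i)$ under $l'$ to that under $l$ depends only on the variables $1\{T_i\le u\}$. These are independent Bernoulli variables with means $u+u(1-u)l_i'$ and $u+u(1-u)l_i$ under the two laws. By Taylor's formula, under $l'$ the log-likelihood ratio has mean at most $M=\frac12u(1-u)(1+C\delta)\Lambda^2$ and variance at most $C\Lambda^2$. By Chebyshev's inequality, it is at most $M+\Lambda\sqrt{2C/b}$ on a part of the acceptance event that has $l'$-probability at least $b/2$. Changing measure on this part gives the bound.
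\end{proof}

The next lemma combines two classical devices. One is to generate a permutation from independent times \citep{Haj}. The other is to randomize the sample sizes so that the pooled sample is i.i.d.\ \citep[compare][]{HP}.

\begin{lemma}\label{lem:hide}
Let $p$ be a density, and let $\ell$ satisfy $\int\ell p=0$ and $\|\ell\|_\infty\le\frac12$. Put
\begin{equation}\label{eq:pair}
f_1=p\{1+(1-u)\ell\},\qquad f_2=p\{1-u\ell\}.
\end{equation}
Let $K\sim\operatorname{Bin}(n,u)$. Let $Y_1,\dots,Y_n$ be i.i.d.\ from $p$, and compute $\widehat S$ and $a$ from them and $W$. Then
\[
0\le\E\,\beta_n(f_1,f_2,K)-\E\big[1\{\det\widehat S\ne0\}\,\A_u\big(a,(\ell(Y_i))_{i\le n}\big)\big]\le\PP(\det\widehat S=0).
\]
\end{lemma}

\begin{proof}
Given the $Y_i$ and $W$, draw the $T_i$ as above with $l_i=\ell(Y_i)$. The pairs $(Y_i,T_i)$ are i.i.d., with joint density $f_1(y)$ for $t<u$ and $f_2(y)$ for $t>u$. Sort the $Y_i$ by their times. The result is a sample with a change from $f_1$ to $f_2$ at $K=\#\{i:T_i\le u\}\sim\operatorname{Bin}(n,u)$. Sorting does not alter the empirical measure, so it does not alter the vector $a_i$ attached to $Y_i$. The statistic of the sorted sample is therefore $\sup_t|\sum_ia_i1\{T_i\le t\}|$.
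\end{proof}

The law of $(Y,a)$ depends on neither $\ell$ nor $u$. From now on we write $\A_u(a,\ell)$ for $\A_u(a,(\ell(Y_i))_{i\le n})$.

\subsection{Small changes}

Fix $f$ as in Section~\ref{sec:geo}, fix $u\in(0,1)$, and let $m=1$. Let $\beta_n^*(\rho,\epsilon)$ be the supremum of $\beta_n(f_1,g_vf_1,k)$ over all densities $f_1$, vectors $v$ and integers $k$ with
\begin{equation}\label{eq:local}
\|f_1-f\|_\infty\le\epsilon,\qquad \rho\le|v|\le\epsilon,\qquad |k/n-u|\le\epsilon .
\end{equation}
For a positive sequence $\rho=\rho_n\to0$, put
\[
\lambda_n=\sqrt n\rho_n,\qquad \gamma_n=|u-\tfrac12|\,\kappa\sqrt n\rho_n^2,\qquad \mathcal E_n=\tfrac12u(1-u)\gamma_n^2 .
\]
Finally, define
\[
C_*=\sigma_d\int_{-\infty}^\infty b_u(t)\,dt,\qquad \sigma_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)} .
\]
The latitude $\omega\in[-\pi/2,\pi/2]$ of a uniform point of $\mathbb S^{d-1}$ has density $\sigma_d\cos^{d-2}\omega$ and is independent of its meridian. For bivariate data, $\sigma_2=1/\pi$.

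We first construct shifts in every direction that have exactly the same pooled density.

\begin{lemma}\label{lem:family}
Let $\epsilon,\eta>0$. There are a smooth positive density $p$ with $\|p-f\|_\infty<\epsilon$, and smooth functions $\tilde s$ and $\tilde y$ with
\[
\|v\cdot\tilde s\|_{L^2(p)}\le(1+\eta)|v|\quad(v\in\R^d),\qquad \|\tilde y\|_{L^2(p)}\le(1+\eta)\kappa,
\]
such that for all small $\rho$ there are functions $\ell_w$, $w\in\mathbb S^{d-1}$, with the following properties.
\begin{enumerate}
\item[(a)] We have $\int\ell_wp=0$. The pair \eqref{eq:pair} built from $\ell_w$ satisfies $\|f_1-f\|_\infty\le\epsilon$ and $f_2=g_{\rho w}f_1$.
\item[(b)] We have $\ell_w=\rho\,w\cdot\tilde s+\rho^2r_w$, where $r_w(x)$ is bounded and Lipschitz in $w$, uniformly in $x$ and $\rho$. If $u=\frac12$, then $\ell_{-w}=-\ell_w$.
\item[(c)] Some convex combination $z$ of the $\ell_w$ satisfies $z=(\frac12-u)\rho^2\{\tilde y+O(\rho)\}$ uniformly on $\mathcal X$.
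\end{enumerate}
\end{lemma}

\begin{proof}
Write $y^*=\int q_w\,\pi(dw)+v_0\cdot s$, where $\pi$ is a finitely supported probability measure on $\mathbb S^{d-1}$. Since $q_{-w}=q_w$, we may take $\pi$ symmetric. Polynomials in $e(x)$ are dense in $C^2(\mathcal X)$. Choose a positive polynomial density $p$, and put
\[
v\cdot\tilde s=D_vp/p,\qquad \tilde q_w=D_w^2p/p,\qquad \tilde y=\int\tilde q_w\,\pi(dw)+v_0\cdot\tilde s .
\]
The stated norm bounds hold if $p$ is close enough to $f$ in $C^2$.

The polynomials of degree at most that of $p$ form a finite-dimensional shift-invariant space. On it, $g_v$ acts on densities as $\exp(-D_v)$. For small $\rho$ we may therefore define
\[
f_1=\{u+(1-u)\exp(-\rho D_w)\}^{-1}p,\qquad f_2=\exp(-\rho D_w)f_1,\qquad \ell_w=(f_1-f_2)/p .
\]
Then $uf_1+(1-u)f_2=p$, so $\int f_1=\int f_2=1$ and \eqref{eq:pair} holds. As $\rho\to0$, both functions tend to $p$ uniformly in $x$ and $w$. This proves (a).

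Next, $p\ell_w=\psi(\rho D_w)p$, where
\[
\psi(t)=\frac{1-\exp(-t)}{u+(1-u)\exp(-t)}=t+(\tfrac12-u)t^2+O(t^3).
\]
This function is analytic near zero, and it equals $2\tanh(t/2)$ when $u=\frac12$. This proves (b), and also gives
\[
\ell_w=\rho\,w\cdot\tilde s+(\tfrac12-u)\rho^2\tilde q_w+O(\rho^3).
\]
Choose $t_0\ge0$ and a unit vector $w_0$ with $t_0w_0=(\frac12-u)\rho v_0$, and let
\[
z=(1-t_0)\int\ell_w\,\pi(dw)+t_0\ell_{w_0}.
\]
The linear term integrates to zero under $\pi$, and $t_0=O(\rho)$. This gives (c) for $u\ne\frac12$. For $u=\frac12$ we have $t_0=0$, and $z=0$ by oddness.
\end{proof}

We next compute the errors of the two tests of Section~\ref{sec:tests}.

\begin{lemma}\label{lem:upper}
Consider any sequence of alternatives with $\|f_1-f\|_\infty\to0$, $k/n\to u$ and $f_2=g_{\rho_nw_n}f_1$, where $|w_n|=1$ and $\rho_n\to0$.
\begin{enumerate}
\item[(a)] If $\lambda_n\to\infty$, the random-direction test has $\lambda_n\beta_n\to C_*$.
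\item[(b)] If $\gamma_n\to\gamma<\infty$, the curvature test has $\limsup\beta_n\le b_u(\gamma)$.
\item[(c)] If $\gamma_n\to\infty$, the curvature test has $\beta_n\le\exp\{-(1+o(1))\mathcal E_n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_n=k/n$, $w=w_n$ and $Z_j(h)=n^{-1/2}\sum_{i\le j}\{h(X_i)-\widehat P_nh\}$. Then
\[
\E Z_j(h)=\sqrt n\,(P_1h-P_2h)\,\chi_{u_n}(j/n).
\]
Both densities tend uniformly to $f$. Suppose that nonrandom scores converge uniformly to a bounded function of variance one under $f$. Then their sample variance tends to one in probability. By Donsker's theorem for triangular arrays, their centred process $Z-\E Z$ converges to $B$.

(a) Let $\Delta=P_1s-P_2s$. By Lemma~\ref{lem:geo},
\[
\Delta=-\int_0^\rho P_1\{(D_ws)\circ g_{tw}\}\,dt=\rho\{w+o(1)\}.
\]
Hence $\lambda'=\sqrt n|\Delta|\sim\lambda_n$. Take $\Delta/|\Delta|$ as the pole, and condition on $W$ having latitude $t/\lambda'$. Then $\sqrt n\,W\cdot\Delta=\lambda'\sin(t/\lambda')\to t$. The conditional acceptance probability tends to $b_u(t)$, uniformly over meridians by compactness.

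Since $s$ is bounded, acceptance implies $|Z_k(W\cdot s)|\le C$. For $|t|\le\pi\lambda'/2$, this variable has bounded conditional variance, and its conditional mean has modulus at least $c|t|$. By Chebyshev's inequality, the conditional acceptance probability is at most $C/(1+t^2)$. Dominated convergence gives $\lambda'\beta_n\to\sigma_d\int b_u$.

(b) Let $\bar P=u_nP_1+(1-u_n)P_2$, $\bar\nu=\nu(\bar P)$ and $\bar h=h^*+\bar\nu\cdot s$. Note that $\bar\nu\to0$. Put $\varphi(t)=P_1(\bar h\circ g_{tw})$. Equation~\eqref{eq:nu} gives
\[
u_n\varphi'(0)+(1-u_n)\varphi'(\rho)=0 .
\]
Uniformly on $[0,\rho]$ we have $\varphi''=\kappa_n+o(1)$, where $\kappa_n=\E_fD_w^2h^*$ is bounded and at least $\kappa$. Thus $\varphi'(0)=-(1-u)\kappa_n\rho+o(\rho)$, and
\[
P_2\bar h-P_1\bar h=\varphi(\rho)-\varphi(0)=(u-\tfrac12)\kappa_n\rho^2+o(\rho^2).
\]
It follows that
\begin{equation}\label{eq:drift}
\sqrt n\,|P_1\bar h-P_2\bar h|\ge(1-o(1))\gamma_n ,
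\end{equation}
which is trivial when $u=\frac12$.

Let $\widehat\nu=\nu(\widehat P_n)$. The process of the learned score differs from $Z(\bar h)$ by $(\widehat\nu-\bar\nu)\cdot Z(s)$. This is uniformly $O_P(n^{-1/2})\,O_P(1+\lambda_n)=o_P(1)$. The sample variance of the learned score tends to one in probability. Along any subsequence on which the left side of \eqref{eq:drift} has a limit $\gamma'\in[\gamma,\infty]$, we obtain $\beta_n\to b_u(\gamma')\le b_u(\gamma)$, with $b_u(\infty)=0$.

(c) Here $u\ne\frac12$. Fix a small $\eta>0$. By Hoeffding's inequality, outside an event of probability at most $C\exp(-c_\eta\lambda_n^2)$,
\[
|\widehat\nu-\bar\nu|\le\eta\rho,\qquad |Z_k(s)|\le\lambda_n,\qquad \widehat S\le4 .
\]
Acceptance then implies $|Z_k(\bar h)|\le2c_\alpha+\eta\sqrt n\rho^2$. By \eqref{eq:drift}, for large $n$ this forces $Z_k(\bar h)$ to deviate from its mean by at least $(1-C\eta)u(1-u)\gamma_n$, with $C$ independent of $\eta$.

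The variable $Z_k(\bar h)$ is a sum of independent terms of size $O(n^{-1/2})$, and its variance tends to $u(1-u)$. Since $\gamma_n=o(\sqrt n)$, Bernstein's inequality bounds the probability of this deviation by $2\exp\{-(1-C\eta)^2(1+o(1))\mathcal E_n\}$. As $\mathcal E_n=o(\lambda_n^2)$ and $\eta$ is arbitrary, (c) follows.
\end{proof}

\begin{theorem}[Local minimax error of one score]\label{thm:local}
Let $f$ be smooth and positive with $R(f)>0$, let $u\in(0,1)$, and suppose that $\rho_n\to0$ and $\lambda_n\to\infty$.
\begin{enumerate}
\item[(i)] For every regular one-score test, all $\epsilon,\eta>0$ and all large $n$,
\[
\beta_n^*(\rho_n,\epsilon)\ge\min\big\{(1-\eta)C_*/\lambda_n,\ \exp[-(1+\eta)\mathcal E_n]\big\}.
\]
\item[(ii)] Let $\epsilon_n\to0$. The random-direction test has $\beta_n^*(\rho_n,\epsilon_n)\le(1+o(1))C_*/\lambda_n$. If $\mathcal E_n\to\infty$, the curvature test has $\beta_n^*(\rho_n,\epsilon_n)\le\exp[-(1+o(1))\mathcal E_n]$.
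\end{enumerate}
\end{theorem}

\begin{proof}
For (ii), apply Lemma~\ref{lem:upper} to an arbitrary sequence of alternatives in \eqref{eq:local}, with their actual lengths $|v_n|\ge\rho_n$. Both bounds decrease as the length increases.

For (i), fix a small $\eta$, take the family of Lemma~\ref{lem:family}, and let the $Y_i$ be i.i.d.\ from $p$. Let $G_n$ be the event on which $\widehat S\ne0$, $\max|a_i|\le\delta_n$, and
\[
\frac1n\sum_i(v\cdot\tilde s(Y_i))^2\le(1+2\eta)^2|v|^2\ \text{ for all }v,\qquad \sum_iz(Y_i)^2\le(1+2\eta)^2\gamma_n^2 .
\]
By regularity and the law of large numbers, $\PP(G_n)\to1$ if $\delta_n\to0$ slowly enough.

Let $\bar\A$ be the average of $\A_u(a,\ell_w)$ over uniform $w\in\mathbb S^{d-1}$. Lemma~\ref{lem:hide} and Hoeffding's inequality for $K$ give
\begin{equation}\label{eq:bayes}
\beta_n^*(\rho_n,\epsilon)\ge\E[1_{G_n}\bar\A]-2\exp(-2n\epsilon^2).
\end{equation}
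Fix an outcome in $G_n$. All bounds below are uniform over such outcomes. By Lemma~\ref{lem:family}(b) and the Cauchy--Schwarz inequality, the drift has the form
\[
F(w)=\sum_ia_i\ell_w(Y_i)=\lambda_n\{\mathbf x\cdot w+r(w)\},\qquad \mathbf x=n^{-1/2}\sum_ia_i\tilde s(Y_i).
\]
Here $|\mathbf x|\le1+2\eta$, and both the supremum norm and the Lipschitz constant of $r$ are at most $C_0\rho$.

Choose $\omega_0\in(0,\pi/4)$ with $\cos^{d-2}(2\omega_0)\ge1-\eta$, and choose $H$ with $\int_{-H}^Hb_u\ge(1-\eta)\int_{\R}b_u$. Put $C_1=C_0/\sin\omega_0$.

\smallskip
\emph{Case 1: $|\mathbf x|\ge C_1\rho$.} Take $\mathbf x/|\mathbf x|$ as the pole. Then $F\ge0$ at latitude $\omega_0$ and $F\le0$ at latitude $-\omega_0$. Every meridian therefore contains a zero of $F$ between these latitudes.

For large $n$, the Lipschitz constant of $F$ is at most $\lambda'=(1+3\eta)\lambda_n$. At signed distance $t/\lambda'$ from the zero along its meridian, we have $|F|\le|t|$. For $|t|\le H$ and large $n$, this point has latitude at most $2\omega_0$ in modulus. There Lemma~\ref{lem:accept}(i), with tolerance $\eta b_u(H)$, gives $\A_u(a,\ell_w)\ge(1-\eta)b_u(t)$. Integrating along each meridian yields
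\[
\bar\A\ge(1-\eta)^3C_*/\lambda' .
\]

In the remaining cases $|\mathbf x|<C_1\rho$, so $F$ has Lipschitz constant at most $C_2\sqrt n\rho^2$, where $C_2=C_0+C_1$.

\smallskip
\emph{Case 2: $|\mathbf x|<C_1\rho$ and $u=\frac12$.} Now $F$ is odd, so it has a zero on every great circle. Within distance $(1+C_2\sqrt n\rho^2)^{-1}$ of that zero we have $|F|\le1$, and hence $\A_u(a,\ell_w)\ge b_u(1)/2$. Averaging over great circles gives $\bar\A\ge c/(1+\sqrt n\rho^2)$. Since $1+\sqrt n\rho^2=o(\lambda_n)$, this exceeds $C_*/\lambda_n$ for large $n$.

\smallskip
\emph{Case 3: $|\mathbf x|<C_1\rho$ and $u\ne\frac12$.} Let $w_*$ minimize $|F|$. We claim that
\begin{equation}\label{eq:convex}
F(w_*)=t\sum_ia_iz(Y_i)\qquad\text{for some }t\in[0,1].
\end{equation}
This is clear if $F(w_*)=0$. Otherwise $F$ has constant sign, because $\mathbb S^{d-1}$ is connected. The sum in \eqref{eq:convex} is a convex combination of values of $F$. It therefore has that sign and modulus at least $|F(w_*)|$, which proves the claim.

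Let $w$ lie within distance $(1+C_2\sqrt n\rho^2)^{-1}$ of $w_*$. The function $\ell_w-tz$ is uniformly $O(\rho)$, and its drift $F(w)-F(w_*)$ has modulus at most one. So $\A_u(a,\ell_w-tz)\ge b_u(1)/2$. Apply Lemma~\ref{lem:accept}(ii) with $\Lambda=(1+2\eta)\gamma_n$, and integrate over this cap. Since $\sqrt n\rho^2$ is a constant multiple of $\gamma_n$,
\[
\bar\A\ge\frac{c}{(1+\gamma_n)^{d-1}}\exp\big\{-(1+o(1))(1+2\eta)^2\mathcal E_n-C\gamma_n\big\}\ge c'\exp\{-(1+3\eta)^2\mathcal E_n\},
\]
where $c'>0$ does not depend on $n$.

\smallskip
The last term of \eqref{eq:bayes} is negligible, because $\mathcal E_n=o(n)$ and $\lambda_n=o(\sqrt n)$. The three cases give
\[
\beta_n^*(\rho_n,\epsilon)\ge(1-o(1))\min\Big\{\frac{(1-\eta)^3C_*}{(1+3\eta)\lambda_n},\ c'\exp[-(1+3\eta)^2\mathcal E_n]\Big\}.
\]
The first term tends to zero. So $\mathcal E_n\to\infty$ along those $n$ for which the second term is smaller, and there $c'/2\ge\exp(-\eta\mathcal E_n)$ eventually. Since $\eta$ is arbitrary, (i) follows.
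\end{proof}

\begin{rmk}
By a diagonal argument, (i) also holds when $\epsilon=\epsilon_n$ tends to zero slowly enough for the given test. The better of the two tests in (ii) matches it. This is the sense in which the formula in the abstract is the local minimax error. For $u\ne\frac12$ the two regimes meet at
\[
\rho_n^4\sim\frac{\log n}{2u(1-u)(u-\frac12)^2\kappa^2\,n}.
\]
For $u=\frac12$, the random direction is optimal throughout $n^{-1/2}\ll\rho_n\ll1$.
\end{rmk}

A stable score cannot imitate a random direction. The next theorem gives the resulting loss.

\begin{theorem}[Power envelope of stable scores]\label{thm:stable}
Let $f$ and $u$ be as in Theorem~\ref{thm:local}, and suppose that $\rho_n\to0$ and $\gamma_n\to\gamma<\infty$.
\begin{enumerate}
\item[(i)] Every regular one-score test that is stable at $f$ has $\liminf\beta_n^*(\rho_n,\epsilon)\ge b_u(\gamma)$ for each $\epsilon>0$.
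\item[(ii)] The curvature test has $\limsup\beta_n^*(\rho_n,\epsilon_n)\le b_u(\gamma)$ whenever $\epsilon_n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Decrease $\epsilon$ so that the density $p$ of Lemma~\ref{lem:family} lies in the neighbourhood of stability. Let $w_n$ minimize the modulus of the nonrandom continuous function $F_0(w)=\sqrt n\,\E_p(h_p\ell_w)$. The argument for \eqref{eq:convex} gives
\[
|F_0(w_n)|\le\sqrt n\,|\E_p(h_pz)|\le\sqrt n\,\|z\|_{L^2(p)}\le(1+\eta)\gamma+o(1).
\]
Since $\|\ell_{w_n}\|_\infty=O(\rho_n)$, stability and the Cauchy--Schwarz inequality, followed by Chebyshev's inequality, give
\[
\sum_ia_i\ell_{w_n}(Y_i)=n^{-1/2}\sum_i(h_p\ell_{w_n})(Y_i)+O_P(\rho_n)=F_0(w_n)+O_P(\rho_n).
\]
Lemmas~\ref{lem:accept}(i) and~\ref{lem:hide} now yield $\liminf\beta_n^*\ge b_u((1+\eta)\gamma)$. Let $\eta\to0$.

(ii) Take any sequence of alternatives in \eqref{eq:local}. Every subsequence has a further subsequence along which $|u-\frac12|\kappa\sqrt n|v_n|^2$ has a limit in $[\gamma,\infty]$. Apply Lemma~\ref{lem:upper}(b) or (c) along it.
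\end{proof}

For $u\ne\frac12$, Theorems~\ref{thm:local}(ii) and~\ref{thm:stable} show that a stable score can be locally uniformly consistent exactly when $n^{1/4}\rho_n\to\infty$. For $u=\frac12$ we have $\gamma=0$. The worst-case limiting power is then at most $\alpha$, however slowly $\rho_n$ tends to zero.

\subsection{Changes of fixed size}

We now allow several scores. Let $\mathcal G_n(r)$ consist of all $(P_1,P_2,k)$ such that $P_2$ is a shift of $P_1$ and
\[
R(P_1)\ge r,\qquad |\mu(P_1)-\mu(P_2)|\ge r,\qquad r\le k/n\le1-r .
\]

\begin{theorem}[The number of scores]\label{thm:fixed}
On $\mathbb T^d$ and on $\mathbb S^d$, $d\ge2$, there is $r_0=r_0(d,\alpha)>0$ such that the following hold for $0<r\le r_0$. The positive constants $c$ and $C$ depend only on $d$, $\alpha$ and $r$.
\begin{enumerate}
\item[(i)] If $1\le m\le d$, every regular $m$-score test has $\sup_{\mathcal G_n(r)}\beta_n\ge c\,n^{-m/2}$ for all large $n$.
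\item[(ii)] If $1\le m\le d$, some regular $m$-score test has $\sup_{\mathcal G_n(r)}\beta_n\le C\,n^{-m/2}$.
\item[(iii)] Some nonrandomized regular $(d+1)$-score test has $\sup_{\mathcal G_n(r)}\beta_n\le C\exp(-cn)$.
\end{enumerate}
The tests in (ii) and (iii) do not depend on $r$.
\end{theorem}

\begin{proof}
(i) Let $N=2$ on the torus and $N=d+1$ on the sphere. For a small vector $\mu$, the function $p_\mu=1+N\mu\cdot e$ is a positive density with $\int e\,p_\mu=\mu$. The density $p_{\mu'}$ is a shift of $p_\mu$ if $|\mu'|=|\mu|$ on the sphere, or if $|\mu_j'|=|\mu_j|$ for all $j$ on the torus.

Take $p=p_{\bar\mu}$ and $\ell=N\Delta\cdot e/p$. The pair \eqref{eq:pair} is then $p_{\mu_1},p_{\mu_2}$, where
\begin{equation}\label{eq:means}
\mu_1=\bar\mu+(1-u)\Delta,\qquad \mu_2=\bar\mu-u\Delta .
\end{equation}
Given the $Y_i$ and $a$, the drift is $L\Delta$ for a real-linear map $L$ into $\R^m$ with $\|L\|\le C\sum|a_i|\le C\sqrt{mn}$.

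We shall fix $\bar\mu$ and construct a Lipschitz family $(\Delta_\vartheta,u_\vartheta)$, indexed by a compact $m$-dimensional space $\Theta$, with three properties:
\begin{itemize}
\item $r\le|\Delta_\vartheta|\le6\sqrt d\,r$ and $u_\vartheta\in[\frac12,\frac23]$;
\item $p_{\mu_2}$ is a shift of $p_{\mu_1}$, and $R(p_{\mu_1})\ge r$;
\item every real-linear map into $\R^m$ vanishes at some $\Delta_\vartheta$.
\end{itemize}

\emph{The sphere.} Take $\bar\mu=0$, $\Theta=\mathbb S^m\subset\R^{d+1}$, $\Delta_\vartheta=2r\vartheta$ and $u_\vartheta=\frac12$. The first two properties are immediate. The third holds because a linear map from $\R^{m+1}$ to $\R^m$ has a nontrivial kernel.

\emph{The torus.} Here the location of the change must vary as well. Take $\bar\mu=(r,\dots,r)\in\mathbb C^d$ and $\Theta=[0,\pi]\times\mathbb S^{m-1}$. For $\delta\in\mathbb T^m$ let
\[
\mathbf c(\delta)=(1-e^{i\delta_1},\dots,1-e^{i\delta_m},0,\dots,0)\in\mathbb C^d .
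\]
For $\vartheta=(t,w)$ put $\delta=tw/\|w\|_\infty$, and define
\[
\Delta_\vartheta=6\sqrt d\,r\,\frac{\mathbf c(\delta)}{|\mathbf c(\delta)|},\qquad u_\vartheta=\frac12+\frac{|\mathbf c(\delta)|}{12\sqrt d}.
\]
The function $\mathbf c(\delta)/t$ extends to a nonvanishing Lipschitz function on $\Theta$, equal to $-i(w,0)/\|w\|_\infty$ at $t=0$. This defines $\Delta_\vartheta$ at $t=0$ and shows that the family is Lipschitz. The first property follows from $|\mathbf c|\le2\sqrt d$.

Since $|\mathbf c_j|^2=2\operatorname{Re}\mathbf c_j$, we have
\[
|\mu_{1j}|^2-|\mu_{2j}|^2=2r\operatorname{Re}\Delta_j-(2u-1)|\Delta_j|^2=0 .
\]
Hence also $r=|u\mu_{1j}+(1-u)\mu_{2j}|\le|\mu_{1j}|$. This is the second property.

For the third, let $L$ be linear and consider the smooth map $\Phi=L\circ\mathbf c:\mathbb T^m\to\R^m$, which vanishes at zero. If its derivative at zero annihilates a unit vector $w$, then $L\Delta_{(0,w)}=0$. Suppose instead that this derivative is invertible. A smooth map from a closed $m$-manifold to $\R^m$ has an even number of preimages over every regular value \citep[\S4]{Mil}. So zero cannot be the only zero of $\Phi$. Any other zero has the form $tw/\|w\|_\infty$ with $0<t\le\pi$, and then $L\Delta_{(t,w)}=0$.

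\emph{The bound.} In both spaces $\|\ell_\vartheta\|_\infty\le24dr$ when $r\le1/(4d)$. Let $b_*>0$ be the minimum of $b_u(1)$ over $u\in[\frac12,\frac23]$ and $m\le d$. Choose $r_0\le1/(48d)$ so that $24dr_0$ is at most the $\delta$ of Lemma~\ref{lem:accept}(i) for the tolerance $b_*/2$, for each $m\le d$.

Draw $\vartheta$ uniformly from $\Theta$. The drift $L\Delta_\vartheta$ has a zero and has Lipschitz constant at most $C\sqrt n$. It therefore has norm at most one on a set of probability at least $c\,n^{-m/2}$. By regularity, with probability tending to one over $(Y,W)$, we have $\A_{u_\vartheta}(a,\ell_\vartheta)\ge b_*/2$ throughout this set. Lemma~\ref{lem:hide} and Fubini's theorem give
\begin{equation}\label{eq:fixedbayes}
\E\,\beta_n(p_{\mu_1},p_{\mu_2},K)\ge c\,n^{-m/2}
\end{equation}
for large $n$, where $K\sim\operatorname{Bin}(n,u_\vartheta)$ given $\vartheta$. The probability that $K/n\notin[r,1-r]$ is exponentially small. This proves (i).

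(ii) Let $\Delta=\mu(P_1)-\mu(P_2)$, and let $\widehat\Delta$ be the corresponding difference of the sample means of $e$ over the two true segments. Consider scores $Q_i=Le(X_i)$ with $\|L\|$ bounded. Then $\|\widehat S\|$ is bounded, and the vector
\[
\sum_{i\le k}(Q_i-\bar Q)=\frac{k(n-k)}{n}L\widehat\Delta
\]
lies in the range of $\widehat S$. Hence acceptance implies
\begin{equation}\label{eq:acc}
|L\widehat\Delta|\le Cn^{-1/2}.
\end{equation}
Let $L$ consist of $m$ rows of an independent uniformly distributed orthogonal matrix. The test is regular by Remark~\ref{rmk:reg}. For every unit vector $y$ we have $\PP(|Ly|\le t)\le Ct^m$. By Hoeffding's inequality, $|\widehat\Delta|\ge r/2$ outside an event of probability at most $C\exp(-cn)$. This proves (ii).

(iii) On the sphere, take $L=I_{d+1}$ in \eqref{eq:acc}. On the torus, write $\mu_j(\widehat P_n)=\widehat r_j\exp(i\widehat\xi_j)$, with $\widehat\xi_j=0$ if $\widehat r_j=0$. Let $J$ be the first index minimizing $\widehat r_j$. Use the $d+1$ scores
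\[
\sin(\theta_j-\widehat\xi_j)\quad(j\le d),\qquad \cos(\theta_J-\widehat\xi_J)+\widehat r_J\sum_{j\ne J}\cos(\theta_j-\widehat\xi_j).
\]
They have the form $Le$ with $L$ bounded and of rank $d+1$. Both tests are regular by Remark~\ref{rmk:reg}.

Let $u=k/n$ and $\bar\mu=u\mu(P_1)+(1-u)\mu(P_2)$. We claim that there is $\eta=\eta(d,r)>0$ such that
\[
|\mu(\widehat P_n)-\bar\mu|\le\eta\ \text{ and }\ |\widehat\Delta-\Delta|\le\eta\quad\Longrightarrow\quad|L\widehat\Delta|\ge\eta .
\]
Suppose not, and pass to a convergent subsequence of counterexamples with $\eta\to0$ and $J$ fixed. The limit satisfies \eqref{eq:means}, $\Delta\ne0$ and $|\mu_{1j}|=|\mu_{2j}|\ge r$. It also has $\bar\mu_j=r_j\exp(i\xi_j)$ with $r_J=\min_jr_j\ge0$, and $L\Delta=0$.

The sine rows of $L$ give $\Delta_j=t_j\exp(i\xi_j)$ with $t_j$ real. The last row and the equality of the moduli give
\[
t_J+r_J\sum_{j\ne J}t_j=0,\qquad 2r_jt_j=(2u-1)t_j^2\quad(j\le d).
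\]
If $r_J=0$, then $t_J=0$ and so $\mu_{1J}=0$, a contradiction. If $r_J>0$, the second equation shows that all nonzero $t_j$ have the same sign. The first then forces $\Delta=0$, again a contradiction. This proves the claim. Hoeffding's inequality and \eqref{eq:acc} complete the proof.
\end{proof}

The worst alternative in Theorem~\ref{thm:fixed}(i) may depend on $n$. Exponential decay also fails at an alternative that does not.

\begin{cor}\label{cor:point}
For every regular test with $m\le d$ scores, there are a smooth positive density $f_1$ with a mean direction, a shift $f_2$ of it with a different mean direction, and $u\in[\frac12,\frac23]$ such that
\[
\limsup_{n\to\infty}\frac1n\log\beta_n(f_1,f_2,\lfloor nu\rfloor)=0 .
\]
\end{cor}

\begin{proof}
In \eqref{eq:fixedbayes}, the event $|K-nu_\vartheta|>n^{2/3}$ has probability at most $2\exp(-2n^{1/3})$. So for large $n$ there are $\vartheta_n$ and $k_n$, with $|k_n-nu_{\vartheta_n}|\le n^{2/3}$, at which the type II error is at least $c\,n^{-m/2}/2$. Along a subsequence, $\vartheta_n$ converges to some $\vartheta$. Let $(f_1,f_2,u)$ correspond to $\vartheta$.

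Along this subsequence, the densities are bounded away from zero and converge uniformly, and $k_n-\lfloor nu\rfloor=o(n)$. The log-likelihood ratio between the alternatives $(\vartheta_n,k_n)$ and $(\vartheta,\lfloor nu\rfloor)$ is therefore $o(n)$, uniformly on $\mathcal X^n$. Hence $\beta_n(f_1,f_2,\lfloor nu\rfloor)\ge\exp\{-o(n)\}$ along the subsequence.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the curvature for two standard models with $d=2$. In each, a group of symmetries of $f$ acts isometrically on $L^2(f)$, preserves $\mathcal C$, and acts irreducibly on the shift directions. The minimizer $y^*$ is unique, so it equals its average over the group. It is therefore the average of $\Pi q_w$ over unit vectors $w$.

\subsection{Toroidal distributions}

Let the two angles be independent von Mises variables with mean zero and common concentration $\tau$. The symmetries are the sign changes and the exchange of the angles. The Fisher information for either angle is $\tau\,\E\cos\theta_1$, and
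\[
y^*=\frac{\sum_{j=1}^2(\tau\sin^2\theta_j-\cos\theta_j)}{2\,\E\cos\theta_1},\qquad \kappa^2=\frac{\E(\tau\sin^2\theta_1-\cos\theta_1)^2}{2(\E\cos\theta_1)^2}.
\]

\subsection{Spherical distributions}

Let $f$ be the Fisher density proportional to $\exp(\tau t)$, where $t=\xi\cdot x$. The symmetries are the rotations about $\xi$. The Fisher information in any direction is $\tau\,\E t$, and
\[
y^*=\frac{\tau(1-t^2)-2t}{2\,\E t},\qquad \kappa^2=\frac{\E\{\tau(1-t^2)-2t\}^2}{4(\E t)^2}.
\]

In both models, as $\tau\to\infty$, the variable $y^*$ converges in law and in second moment to $|Z|^2/2-1$, with $Z$ standard bivariate normal. Hence $\kappa\to1$. For concentrated data from these models, the curvature score is approximately a squared Mahalanobis distance, and the correction \eqref{eq:nu} centres it at the pooled mean direction. The score of \citet{BBL} has the same quadratic form, but is centred at the origin of the coordinates.

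\section{Conclusion}\label{sec:con}

We have determined how far regular pooled-score CUSUM tests for a change in mean direction can be improved, for independent observations of unknown shape. On the two-dimensional torus and sphere, the best worst-case type II error over the fixed changes of Theorem~\ref{thm:fixed} has order $n^{-1/2}$ with one score and $n^{-1}$ with two. It is exponentially small with three. For small changes, the locally optimal single score is either a random direction or the curvature score, and we have identified the leading constant or exponent in each regime. It remains open whether these local constants can be attained without a reference density, and how the bounds change under serial dependence.

\end{document}
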